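\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\defeq}{\mathrel{:=}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\ex}{\mathrm{exp}}
\newcommand{\po}{\mathrm{poly}}
\newcommand{\lo}{\mathrm{log}}
\newcommand{\pat}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Coding Theorem for Communal Proofs\\ (Shannon Theory of Knowledge Transfer)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the rate at which proofs can be conveyed to a community whose members read them through noise and must agree on what each message proves, even when its author is malicious. This is a quantitative form of the problem of interpreted communication behind Kramer's Logic of interactive Proofs. Our setting is an arbitrary finite memoryless broadcast channel with any fixed number of honest reviewers, used one way, without feedback or discussion. We give a single-letter formula for the capacity under \emph{vanishing} error; the known formula for consensus over such channels requires error $o(1/n)$ at block length $n$. Either the channel hides a common coin from the prover, and the capacity is a max-min of mutual informations, or it does not, and a trivial zero-error code is optimal. Moreover, at every rate other than three explicit thresholds, the optimal error is exponentially small, inverse polynomial, of exact order $1/\log n$, or bounded away from zero. The number of peer reviews that a proof can survive obeys a similar fourfold law. For channels without zero entries, its polynomial regime splits further into intervals with exponents $1/2,1/4,1/6,\ldots$, all of which occur.

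\medskip\noindent
\textbf{Keywords\ } Byzantine consensus; channel capacity; collective coin flipping; common knowledge; interpreted communication; peer review.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper is about proofs addressed to reviewers who do not all see the same thing when they look at the same message.

\subsection{Motivation, Goal \& Problem}
\subsubsection{Motivation}
In Kramer's Logic of interactive Proofs (LiP) \cite{Kramer}, being a proof is a communal matter. The peer-review axiom carries a proof over from one reviewer to all her peers, any number of times. Whether or not a message is a proof is common knowledge. These laws are obtained for symbolic messages, which everybody parses alike.

Kramer intends his theory to do for meaning what Shannon's \cite{Shannon} does for data. He takes its fundamental problem to be that of getting an intended meaning across to different interpretation contexts \cite[Section~1.1.3]{Kramer}. The theory however has no counterpart of Shannon's coding theorem.

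\subsubsection{Goal}
Our goal is such a theorem. We model interpretation contexts as the outputs of a noisy channel, and ask \textbf{how many bits of communally binding meaning one letter can carry.}

\subsubsection{Problem}
Error correction makes the reviewers understand an honest prover. It does not stop a dishonest one from composing a borderline message, which one reviewer accepts and another rejects. So the problem is:
\begin{quote}
At which rates can the reviewers agree on the meaning of \emph{every} message, and with what error? If each successive review may be a little more lenient than the last, how many reviews can a proof survive?
\end{quote}

\subsection{Solution \& Methodology}
\subsubsection{Solution}
Both answers depend on how the reviewers can measure a deviation from a prescribed message. They may all compute the same number. They may compute different estimates of the same number. Or they may estimate different numbers that vanish together. These three possibilities give three rates $C_{\ex}\leq C_{\po}\leq C_{\lo}$, below which a proof survives exponentially, polynomially, and logarithmically many reviews. Above $C_{\ex}$, outright agreement needs one more thing: a common coin that the prover cannot counterfeit.

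\subsubsection{Methodology}
In our constructions, each reviewer decodes a goal and computes a \emph{doubt}, which differs from her peers' doubts by at most one. She accepts when her doubt is below a random threshold, which she extracts from the possibly malicious message itself. In our converses, the prover deforms an honest proof step by step, each step being invisible to some reviewer, until too little information is left in it. The number of steps needed bounds the number of possible levels of doubt.

\subsection{Consensus capacity}\label{section:SNP}
The closest earlier work is by Sangwan, Narayanan, and Prabhakaran \cite{SNP}, who introduced, for two receivers, the codes that we call communal. They determined the capacity under exponentially small error, and showed that it is unchanged under error $o(1/n)$. For Shannon's usual criterion of error $o(1)$, they gave two partial results.
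\begin{enumerate}
\item Their converse fails: a certain erasure channel, supplemented with a coin that the receivers share whatever the sender does, has capacity zero in their sense but admits positive rates with vanishing error.
\item Not even one bit can be conveyed if the graph of the channel and the graphs of all its single letters are connected (cf.\ Definition~\ref{def:estimable}).
\end{enumerate}
Their work leaves the capacity under vanishing error undetermined in general. For two reviewers our $C_{\ex}$ is their capacity, and we claim no novelty for that threshold.

\subsection{Contribution \& Roadmap}
\subsubsection{Contribution}
For one-way use of any finite memoryless channel, with any fixed number of reviewers, we determine:
\begin{enumerate}
\item the \emph{capacity under vanishing error} (Theorem~\ref{thm:capacity});
\item the \emph{regime of the optimal error}, at all rates but three (Theorem~\ref{thm:error});
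\item the \emph{regime of the depth of peer review}, at all rates but three (Theorem~\ref{thm:depth});
\item for channels without zero entries, the \emph{exponent} of that depth in the polynomial regime, at all but finitely many rates (Theorem~\ref{thm:exponent}).
\end{enumerate}

\subsubsection{Roadmap}
Section~\ref{section:basic} contains the definitions, some useful laws, and the theorems. Section~\ref{section:constructions} gives the constructions, and Section~\ref{section:related} credits the ideas that we borrow. The converses are proved in Appendix~\ref{appendix:converses}. We take for granted Farkas' lemma, the inequalities of Hoeffding and Fano, and the method of types \cite{CK}.

\section{Communal proofs over noisy channels}\label{section:basic}
Logarithms are binary and $\|\cdot\|$ is the $\ell_{1}$-norm. Asymptotic notation refers to $n\to\infty$, with constants depending only on the channel and the rate. We identify a letter with the point mass at it.

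\subsection{Syntactically}
\begin{definition}[Channels]
Let $1,\ldots,k$ be the \emph{reviewers}, where $k\geq2$. Let $\X$ be a finite set of \emph{letters} and $\Y_{a}$ a finite set for each reviewer $a$. A \emph{channel} $W$ assigns to each letter $x$ a distribution $W(\cdot|x)$ on $\prod_{a}\Y_{a}$, with marginals $W_{a}(\cdot|x)$. A \emph{message} is a word $M\in\X^{n}$. Its letters $M(t)$ pass through $W$ independently, and $a$ sees only her \emph{reading} $Y_{a}\in\Y_{a}^{n}$. We write $\Pr_{M}$ and $\Ex_{M}$ for the resulting probability and expectation.
\end{definition}

\begin{definition}[Proof systems]
Let $1,\ldots,K$ be \emph{goals} and $M_{1},\ldots,M_{K}\in\X^{n}$ their \emph{honest proofs}.
\begin{itemize}
\item A \emph{communal system with error $\eps$} adds \emph{verdicts} $g_{a}:\Y_{a}^{n}\to\{1,\ldots,K,\bot\}$ such that for all $a,b,m$ and \emph{all} $M\in\X^{n}$,
\begin{align*}
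\Pr\nolimits_{M_{m}}(g_{a}\neq m)&\leq\eps&&\text{(completeness)}\\
\Pr\nolimits_{M}(g_{a}\neq g_{b})&\leq\eps&&\text{(agreement).}
\end{align*}
\item A \emph{graded system of depth $L\geq1$} adds sets $A_{a}^{m,0}\subseteq\cdots\subseteq A_{a}^{m,L}\subseteq\Y_{a}^{n}$, which for each $a$ are disjoint for different $m$, such that for all $a,b,m,M$,
\begin{gather*}
\Pr\nolimits_{M_{m}}(Y_{a}\notin A_{a}^{m,0})\leq L^{-2},\\
\Pr\nolimits_{M}(Y_{a}\in A_{a}^{m',j}\text{ and }Y_{b}\notin A_{b}^{m',j+1}\text{ for some $m'$ and $j<L$})\leq L^{-2}.
\end{gather*}
We call the last condition \emph{peer review}.
\end{itemize}
For a \emph{rate} $R>0$ and $K=\lceil2^{nR}\rceil$, let $\eps^{*}(n,R)$ be the least possible error and $L^{*}(n,R)$ the supremum of the possible depths. The \emph{communal capacity} is the supremum of $0$ and the rates with $\eps^{*}(n,R)\to0$.
\end{definition}
\noindent
Read $Y_{a}\in A_{a}^{m,j}$ as ``$a$ accepts the message as a proof of $m$ at the $j$th review.'' The tolerance $L^{-2}$ keeps the total error over $L$ reviews small.

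\subsection{Semantically}
\begin{definition}[Estimable functions and graphs]\label{def:estimable}
Let $S\subseteq\X$.
\begin{itemize}
\item $E_{a}(S)$ is the space of functions on $S$ of the form $h(x)=\sum_{y}f(y)W_{a}(y|x)$. We call $f:\Y_{a}\to\mathbb{R}$ an \emph{estimator} of $h$ for $a$. We put $E(S)\defeq\bigcap_{a}E_{a}(S)$ and write $Z(h)$ for the zero set of $h$.
\item Two distributions on $S$ \emph{agree on $E(S)$} :iff they give each $h\in E(S)$ the same mean.
\item The graph $G(S)$ is the union of the cliques $\{(1,y_{1}),\ldots,(k,y_{k})\}$ over all tuples $y$ that are possible under some letter of $S$.
\item Under a letter of $S$, the $k$ outputs lie in one component of $G(S)$, which we call $\Gamma_{S}$. The functions $x\mapsto\Pr(\Gamma_{S}=\gamma\,|\,x)$ belong to $E(S)$. For $S=\X$, we call their span $E^{0}$ and the number of components $\kappa$.
\end{itemize}
\end{definition}
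\noindent
These spaces contain the constants. If $S'\subseteq S$, then restriction maps $E(S)$ into $E(S')$, but not necessarily onto it.

\begin{definition}[Families and their rates]\label{def:families}\
\begin{itemize}
\item $\F_{\ex}\defeq\{Z(h)\mid0\leq h\in E^{0}\}$.
\item $\F_{0}\defeq\{\X\}$, $\F_{r+1}\defeq\{Z(h)\mid S\in\F_{r},\ 0\leq h\in E(S)\}$, and $\F_{\po}\defeq\bigcup_{r}\F_{r}$.
\item $S\in\F_{\lo}$, or $S$ is \emph{closed}, :iff for each $a$ there is $0\leq h_{a}\in E_{a}(\X)$ with $Z(h_{a})=S$.
\end{itemize}
The \emph{atoms} of a family $\F$ are its minimal non-empty members. A \emph{filling} $V$ assigns to each atom $u$ a distribution $V_{u}$ on $u$. Put
$$\boxed{C(\F)\defeq\max_{P}\ \min_{a}\ \min_{V}\ I(U;Y),}$$
where $U$ is an atom with law $P$, and $Y$ is the output of $W_{a}$ on a letter drawn from $V_{U}$. We write $C_{\ex}$, $C_{r}$, $C_{\po}$, and $C_{\lo}$ for the rates of the respective families.
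\end{definition}

\begin{fact}\label{fact:families}
Each family is closed under intersection, so its atoms are disjoint. If $S$ is closed and $0\leq h\in E(S)$, then $Z(h)$ is closed. Further, $C_{0}=0$ and
$$C_{\ex}\leq C_{1}\leq C_{2}\leq\cdots\leq C_{|\X|}=C_{\po}\leq C_{\lo}.$$
\end{fact}
\begin{proof}
For intersections, add the functions; for $\F_{r+1}$, first restrict them to the intersection of their domains. For the second claim, extend $h$ to $\tilde{h}_{a}\in E_{a}(\X)$ by means of its estimator, and take $\tilde{h}_{a}+ch_{a}$ with $c$ large. Hence $\F_{\ex}\subseteq\F_{1}\subseteq\cdots\subseteq\F_{|\X|}=\F_{\po}\subseteq\F_{\lo}$. Each atom of a family contains an atom of any larger family, and moving $P$ to such atoms only restricts the fillings.
\end{proof}
\noindent
We write $\cl(S)$ for the least closed superset of $S$, and $\cl(x)$ for $\cl(\{x\})$.

\begin{definition}[Coins]
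Distributions $p,q$ on $\X$ are \emph{adjacent} :iff $pW_{a}=qW_{a}$ for some $a$. They are \emph{confusable} :iff they are joined by a finite \emph{chain} of adjacent distributions. A letter $x$ is \emph{plain} :iff $G(\cl(x))$ is connected. The channel
\begin{itemize}
\item \emph{has a coin} :iff some letter is not confusable with any distribution on plain letters;
\item \emph{has a strong coin} :iff $G(S)$ is disconnected for some atom $S$ of $\F_{\po}$.
\end{itemize}
\end{definition}
\noindent
Chains can be run inside mixtures: if $p,q$ are adjacent, then so are $z+\mu p$ and $z+\mu q$ for any measure $z\geq0$ of mass $1-\mu$. We use this freely. The third of the following laws expresses confusability by finitely many linear conditions.

\begin{lemma}[Some useful laws]\label{lemma:laws}\
\begin{enumerate}
\item \emph{(Alternative)} Let $x\in S$ and $D\subseteq S$. Let $D'$ be the union of the supports of the distributions on $D$ that agree with $x$ on $E(S)$. If $D'\neq\emptyset$, one of them has support $D'$. In any case, some $h\in E(S)$ has $h(x)=0$, $h\geq0$ on $D$, and $h\geq1$ on $D\setminus D'$.

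For $D=S$, the set $D'$, written $S[x]$, is the least $Z(h)\ni x$ with $0\leq h\in E(S)$.
\item \emph{(Exchange)} Let $p,q$ be distributions on $S$ that agree on $E(S)$. Let $z\geq0$ have mass $1-\mu$, with $z\geq\delta>0$ on $S$. Then $z+\mu p$ and $z+\mu q$ are joined by a chain of length $O(1+\mu/\delta)$.

In particular, if $p$ has support $S$, it is joined to $2^{-j}p+(1-2^{-j})q$ by a chain of length $O(j)$, with a constant depending only on $W$ and $p$.
\item \emph{(Confusability)} Two distributions are confusable if and only if their supports have the same closure $S$ and they agree on $E(S)$.
\item \emph{(Atoms)} Let $\F$ be $\F_{\po}$ or $\F_{\lo}$, and $S$ its least member containing $x$. There are a distribution $p_{x}$ with support $S$ and a distribution $\lambda_{x}$ on the atoms inside $S$ such that, for every filling $V$, both $p_{x}$ and $\lambda_{x}V\defeq\sum_{u}\lambda_{x}(u)V_{u}$ agree with $x$ on $E(S)$. For an atom $u$, the space $E(u)$ consists of the constants.

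Likewise, there is $\lambda_{x}$ on the atoms of $\F_{\ex}$ such that every $\lambda_{x}V$ gives $\Gamma_{\X}$ the same law as $x$ does.
\item If $G(S)$ is disconnected for an atom $S$ of $\F_{\po}$, then $\Gamma_{S}$ is non-deterministic under every letter of $S$, and $W$ has a coin.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{appendix:laws}.
\end{proof}

\subsection{Epistemic explication}
Take as states the pairs of a message and a possible tuple of readings. Let $a$ be unable to distinguish states in which her reading is the same. In a communal system with error zero, the verdict is constant along all these relations. So it is common knowledge what the message proves, or that it proves nothing, as in \cite[Section~2.3]{Kramer}. Our agreement condition relaxes this in probability, uniformly over messages. Our graded systems relax it further, by letting the peer-review axiom be applied only $L$ times.

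A goal may encode a statement together with an ordinary certificate, which each reviewer checks after decoding. A communal system thus supplies what LiP takes as given, namely that all peers are judging the same term. We model these laws, and not the whole of LiP. In particular there are no signatures, since all reviewers read the original message.

\subsection{Main results}
\begin{theorem}[Coding theorem]\label{thm:capacity}
The communal capacity of $W$ is
$$\boxed{\begin{cases}C_{\lo}&\text{if $W$ has a coin,}\\ \log\kappa&\text{otherwise.}\end{cases}}$$
In the second case, $\kappa^{n}$ goals are attainable with error zero, and more goals force an error $\Omega(1)$.
\end{theorem}

\begin{corollary}
Suppose that for each $a$, no row $W_{a}(\cdot|x)$ is a mixture of the other rows. If $G(\{x\})$ is disconnected for at least one letter $x$, then the communal capacity is the ordinary common-message capacity $\max_{P_{X}}\min_{a}I(X;Y_{a})$. Otherwise it is $\log\kappa$.
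\end{corollary}
\begin{proof}
Each row is a vertex of the convex hull of the rows, so each singleton is closed. Hence the atoms of $\F_{\lo}$ are the singletons, and each letter is confusable only with itself.
\end{proof}

Let $C'_{\po}$ be $C_{\po}$ if $W$ has a strong coin, and $C_{\ex}$ otherwise. Let $C'_{\lo}$ be $C_{\lo}$ if $W$ has a coin, and $C_{\ex}$ otherwise.

\begin{theorem}[Error of agreement]\label{thm:error}
For every channel,
$$\eps^{*}(n,R)\ \text{is}\ \begin{cases}
\text{at most }2^{-\Omega(n)}&\text{if }0<R<C_{\ex},\\
n^{-\Theta(1)}&\text{if }C_{\ex}<R<C'_{\po},\\
\Theta(1/\log n)&\text{if }C'_{\po}<R<C'_{\lo},\\
\Theta(1)&\text{if }C'_{\lo}<R.
\end{cases}$$
\end{theorem}

\begin{theorem}[Depth of peer review]\label{thm:depth}
For every channel, with or without a coin,
$$L^{*}(n,R)\ \text{is}\ \begin{cases}
\text{at least }2^{\Omega(n)}&\text{if }0<R<C_{\ex},\\
n^{\Theta(1)}&\text{if }C_{\ex}<R<C_{\po},\\
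\Theta(\log n)&\text{if }C_{\po}<R<C_{\lo},\\
\Theta(1)&\text{if }C_{\lo}<R.
\end{cases}$$
\end{theorem}

\begin{theorem}[Exponents of peer review]\label{thm:exponent}
If all $W(y|x)$ are positive, $r\geq1$, and $C_{r-1}<R<C_{r}$, then $L^{*}(n,R)=n^{1/(2r)+o(1)}$.
\end{theorem}

The four theorems follow from two propositions, proved in Section~\ref{section:constructions} and Appendix~\ref{appendix:converses}, respectively.

\begin{proposition}[Constructions]\label{prop:direct}\
\begin{enumerate}
\item If $R<C_{\ex}$, then $\eps^{*}\leq2^{-\Omega(n)}$.
\item If $R<C_{r}$, then $L^{*}=\Omega((\sqrt{n}/\log n)^{1/r})$. If $R<C_{\lo}$, then $L^{*}=\Omega(\log n)$.
\item If $W$ has a strong coin and $R<C_{\po}$, then $\eps^{*}\leq n^{-\Omega(1)}$. If $W$ has a coin and $R<C_{\lo}$, then $\eps^{*}=O(1/\log n)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Converses]\label{prop:converse}\
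\begin{enumerate}
\item Both $\eps^{*}$ and $1/L^{*}$ are $\Omega(1/n)$ if $R>C_{\ex}$, are $\Omega(1/\log n)$ if $R>C_{\po}$, and are $\Omega(1)$ if $R>C_{\lo}$.
\item If $W$ has no strong coin, then $\kappa^{n}$ goals are attainable with error zero, and more goals force an error $\Omega(1/\log n)$. If $W$ has no coin, they force an error $\Omega(1)$.
\item If all $W(y|x)$ are positive, $r\geq0$, and $R>C_{r}$, then $L^{*}=O(n^{1/(2r+2)})$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:capacity}--\ref{thm:exponent}]
A channel without a coin has no strong coin, by Lemma~\ref{lemma:laws}.5. Without a strong coin, $C_{\ex}=\log\kappa$: compare Proposition~\ref{prop:converse}.2 with Propositions~\ref{prop:direct}.1 and \ref{prop:converse}.1. A communal system with error at most $L^{-2}$ is a graded one of depth $L$, with $A_{a}^{m,j}=g_{a}^{-1}(m)$. Every claim can now be read off the two propositions.
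\end{proof}

\begin{example}[The smudge]
Let $k=2$ and $\X=\{0,1,*\}$. Each reviewer reads a \emph{value} bit and a \emph{tag} bit. Under $0$ or $1$, both read that value and the same fair tag. Under $*$, all four bits are independent and fair, except that the second reviewer's value has mean $\theta\in(0,1)$. Then $\kappa=1$ and $C_{\ex}=0$. The atoms of $\F_{\lo}$ are $\{0\}$ and $\{1\}$, so $C_{\lo}=1$. The letter $0$ witnesses a coin.

If $\theta=1/2$, the mean value belongs to $E(\X)$. So $C_{\po}=1$ and the coin is strong. If $\theta=1/3$, then $E(\X)$ contains only constants, and \emph{the optimal error is $\Theta(1/\log n)$ at every rate in $(0,1)$.} Deleting the tags, which carry no information about the letter, makes all letters plain and the communal capacity zero.

The disjoint union of the two tagged channels has the thresholds $1<\log3<2$. It exhibits all four regimes of Theorems~\ref{thm:error} and \ref{thm:depth}.
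\end{example}

\begin{example}[Every exponent occurs]
Let $\X$ consist of $0$, $1$, and pairs $T_{j}=\{x_{j},x'_{j}\}$ for $1\leq j<r$. Put $T_{r}=\{1\}$. Each of two independent reviewers reads a uniform $j\in\{1,\ldots,r\}$ and a bit of mean $1/4+\gamma_{j}h_{a,j}(x)$. Here $h_{1,j}$ is the indicator of $T_{j}$, and $h_{2,j}$ that of $T_{j}\cup\{x_{j-1}\}$ (of $T_{1}$ when $j=1$). Let $\gamma_{r}=1/2$, and let the other $\gamma_{j}$ equal a small $\gamma>0$.

For $i<r$, the space $E(\X\setminus(T_{1}\cup\cdots\cup T_{i}))$ is spanned by $1$ and the indicator of $T_{i+1}$. So the atoms of $\F_{r-1}$ are $T_{1},\ldots,T_{r-1},\{0,1\}$, whereas $\F_{r}$ separates $0$ from $1$. Filling $\{0,1\}$ with $0$ and taking $a=1$ shows that $C_{r-1}\to0$ as $\gamma\to0$, while $C_{r}$ stays bounded away from zero. Hence $C_{r-1}<C_{r}$ for small $\gamma$.
\end{example}

\section{Communal proofs from graded proofs}\label{section:constructions}
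We fix witnessing functions and estimators for all sets in Definition~\ref{def:families}, scaled so that each witness is at least $1$ outside its zero set. For closed $u$, let $f_{a,u}$ be $a$'s estimator of her witness. Let $B\geq1$ bound the absolute values of the finitely many estimators used in this section.

A \emph{pattern} is a word $\pat$ of non-empty closed sets. We put
$$d(M,\pat)\defeq|\{t\mid M(t)\notin\pat(t)\}|.$$

\subsection{Decoding}
\begin{lemma}[Decoding]\label{lemma:decoding}
Let $\F$ be one of our families and $0<R<C(\F)$. There is $\tau\in(0,1)$ such that for large $n$ there are distinct patterns $\pat_{1},\ldots,\pat_{K}$ of atoms of $\F$, with $K=\lceil2^{nR}\rceil$, and maps $\dec_{a}:\Y_{a}^{n}\to\{1,\ldots,K,\bot\}$ with the following property. For each $M$, let $m(M)$ minimise $d(M,\pat_{m})$. Then, except with probability $2^{-\Omega(n)}$ uniformly in $M$,
\begin{enumerate}
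\item all $\dec_{a}$ lie in $\{m(M),\bot\}$;
\item all $\dec_{a}$ equal $m(M)$ if $d(M,\pat_{m(M)})\leq\tau n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ attain $C(\F)$, and let $\mathcal{Q}_{a}$ be the compact set of laws of $(U,Y)$ for reviewer $a$ as the filling varies. Say that $\pat$ \emph{fits} $y\in\Y_{a}^{n}$ if their joint type is within $\zeta$ of $\mathcal{Q}_{a}$. Draw $2K$ patterns independently and uniformly from a type class whose type tends to $P$. Choose small positive $\gamma$, then $\zeta\leq\gamma/(2B)$, then $c$, so that the following hold for large $n$.
\begin{itemize}
\item Two random patterns are within Hamming distance $2\gamma n$ with probability at most $2^{-n(R+c)}$. This is possible because $R<H(P)$.
\item A random pattern fits a given $y$ with probability at most $2^{-n(R+c)}$. This follows from the method of types, because all laws in $\mathcal{Q}_{a}$ have mutual information at least $C(\F)$.
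\item If $d(M,\pat)>\gamma n$, then $\Pr_{M}(\pat\text{ fits }Y_{a})\leq2^{-cn}$. Indeed $\frac1n\sum_{t}f_{a,\pat(t)}(Y_{a}(t))$ has mean above $\gamma$, but is at most $B\zeta$ when $\pat$ fits; apply Hoeffding's inequality.
\end{itemize}
Fix $M$ and $a$. Give a pattern the weight $2^{cn}\Pr_{M}(\pat\text{ fits }Y_{a})$ if $d(M,\pat)>\gamma n$, and $0$ otherwise. The $2K$ weights are independent and lie in $[0,1]$, and their sum $\Sigma$ has mean at most $4$. So $\Ex e^{\Sigma}\leq e^{8}$ and $\Pr(\Sigma>n^{2})\leq e^{8-n^{2}}$. There are only $k|\X|^{n}$ pairs $(M,a)$. Hence some draw has $\Sigma\leq n^{2}$ for all of them and, by the first item, contains $K$ patterns at pairwise distance above $2\gamma n$. Keep these. Let $\dec_{a}$ be the index of the fitting pattern if there is exactly one, and $\bot$ otherwise.

Since atoms are disjoint, every $m\neq m(M)$ has $d(M,\pat_{m})>\gamma n$. So none of these patterns fits $Y_{a}$, except with probability $n^{2}2^{-cn}$. If $d(M,\pat)\leq\tau n$ with $\tau=\zeta/4$, the expected joint type of $(\pat,Y_{a})$ is within $\zeta/2+o(1)$ of $\mathcal{Q}_{a}$. Then $\pat$ fits except with probability $2^{-\Omega(n)}$.
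\end{proof}
\noindent
The honest proof $M_{m}$ will be any message with $d(M_{m},\pat_{m})=0$.

\begin{proof}[Proof of Proposition~\ref{prop:direct}.1]
The witness of an atom $u$ of $\F_{\ex}$ is the mean of a function $f_{u}(\Gamma_{\X})$, which all reviewers evaluate identically. Let $g_{a}=m$ if $\dec_{a}=m$ and the sum over all positions $t$ of $f_{\pat_{m}(t)}$ is at most $\tau n/2$. Let $g_{a}=\bot$ otherwise. Up to exponentially small error, honest proofs are accepted, and everybody rejects when $d(M,\pat_{m(M)})>\tau n$. In the remaining case everybody decodes $m(M)$ and computes the same sum.
\end{proof}

\subsection{Doubting}
Our tests on $n$ positions use boundedly many sums of estimators, one summand per position. Given $M$, call a reading of $a$ \emph{typical} if each of her sums is within $\sigma\defeq\sqrt{n}\log n$ of its mean. By Hoeffding's inequality, this fails with probability $n^{-\omega(1)}$. Typicality concerns a single reading, so the two readings below need not come from the same trial, and $a=b$ is allowed.

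\begin{lemma}[Pattern test]\label{lemma:test}
Let $n^{0.55}\leq N\leq n$. For each pattern $\pat$ there are \emph{doubts} $\rho_{a}:\Y_{a}^{n}\to[0,\infty)$ such that, for all $M$ and all typical readings $y$ of $a$ and $y'$ of $b$:
\begin{enumerate}
\item if $d(M,\pat)=0$, then $\rho_{a}(y)=0$;
\item if $\rho_{a}(y)\leq L$, then $d(M,\pat)\leq N$ and $\rho_{b}(y')\leq\rho_{a}(y)+1$.
\end{enumerate}
Here the \emph{range} $L$ is $\Omega(\log n)$ in general, and $\Omega((N/\sigma)^{1/r})$ for patterns over $\F_{r}$ with $r\geq1$.
\end{lemma}
\begin{proof}
Write $d=d(M,\pat)$. In general, let $s_{a}=\sum_{t}f_{a,\pat(t)}(y(t))$ and $z_{a}=\max\{1,s_{a}/\sigma\}$. Typical readings satisfy $d-\sigma\leq s_{a}\leq Bd+\sigma$. So $d\leq2\sigma z_{a}$ and $z_{b}\leq(2B+1)z_{a}$, and $z_{a}=1$ when $d=0$. Take $\rho_{a}=\log_{2B+1}z_{a}$ and $L=\lfloor\log_{2B+1}(N/2\sigma)\rfloor$.

Over $\F_{r}$, each position $t$ has a sequence $\X=S_{0}\supseteq\cdots\supseteq S_{r}=\pat(t)$, where $S_{j}=Z(h_{j})$ and $0\leq h_{j}\in E(S_{j-1})$. Let $s_{a,j}$ be the sum of $a$'s estimators of these $h_{j}$. Let $d_{j}$ count the positions with $M(t)\notin S_{j}$. Let $H_{j}$ be the sum of $h_{j}(M(t))$ over the positions with $M(t)\in S_{j-1}$. Then for typical readings,
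$$d_{j}\leq d_{j-1}+H_{j}\qquad\text{and}\qquad|s_{a,j}-H_{j}|\leq\sigma+Bd_{j-1}.$$
Put $N_{0}=0$, $\Delta_{j}=2(\sigma+BN_{j-1})$, $N_{j}=N_{j-1}+(L+1)\Delta_{j}$, and
$$\rho_{a}=\max\{0,\ \max_{j}\,(s_{a,j}-\sigma)/\Delta_{j}\}.$$
If $d=0$, all $d_{j}$ and $H_{j}$ vanish, and so does $\rho_{a}$. Suppose that $\rho_{a}\leq L$. If $d_{j-1}\leq N_{j-1}$, then $H_{j}\leq L\Delta_{j}+\sigma+\Delta_{j}/2\leq(L+1)\Delta_{j}$, so $d_{j}\leq N_{j}$. By induction this holds for all $j$. Hence $|s_{a,j}-s_{b,j}|\leq\Delta_{j}$, which gives $\rho_{b}\leq\rho_{a}+1$. Finally $d\leq N_{r}=O(\sigma L^{r})$, which is at most $N$ for some $L$ of the stated order.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:direct}.2]
Take $N=\tau n$. Let $A_{a}^{m,j}$ consist of the readings with $\dec_{a}=m$ and doubt at most $j$ for $\pat_{m}$. Given $M$, assume the conclusions of Lemma~\ref{lemma:decoding} and typicality for $\pat_{m(M)}$. These fail with probability $n^{-\omega(1)}\leq L^{-2}$. An honest proof is then decoded with doubt zero. If $Y_{a}\in A_{a}^{m,j}$ with $j<L$, then $m=m(M)$ and $d(M,\pat_{m})\leq\tau n$. So $\dec_{b}=m$, and $Y_{b}\in A_{b}^{m,j+1}$.
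\end{proof}

\subsection{Coin tossing}
A dishonest prover will try to replace letters that yield a random component by letters whose component she knows. The next lemma shows that she cannot replace them all unnoticed.

\begin{lemma}[Block test]\label{lemma:block}
Let $W$ have a coin. There are a closed set $S$, a letter $x^{*}\in S$, and for large $\ell$ doubts $\rho_{a}$ on blocks of length $\ell$, with the following property. Let $D$ be the set of letters of $S$ under which $\Gamma_{S}$ is deterministic. For every block and all typical readings $y$ of $a$ and $y'$ of $b$:
\begin{enumerate}
\item if the block is $x^{*}\cdots x^{*}$, then $\rho_{a}(y)=0$;
\item if $\rho_{a}(y)\leq L$, then at least $\sqrt{\ell}$ letters of the block lie in $S\setminus D$, and $\rho_{b}(y')\leq\rho_{a}(y)+1$.
\end{enumerate}
The range is $L=\Omega(\log\ell)$. With a strong coin, we can have $S\in\F_{\po}$ and $L=\ell^{\Omega(1)}$.
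\end{lemma}
\begin{proof}
With a strong coin, let $S$ be the witnessing atom and $x^{*}\in S$. Then $D=\emptyset$ by Lemma~\ref{lemma:laws}.5, and the pattern test for $S\cdots S$ with $N=\ell^{0.55}$ suffices.

In general, among the letters not confusable with a distribution on plain letters, choose $x^{*}$ with $S=\cl(x^{*})$ minimal. As $x^{*}$ is not plain, $G(S)$ is disconnected. For each component $\gamma$, the set $Z(1-\Pr(\Gamma_{S}=\gamma\,|\,\cdot))$ is therefore a proper subset of $S$, and it is closed by Fact~\ref{fact:families}. So every $x\in D$ has $\cl(x)\subsetneq S$, and by minimality is confusable with a distribution on plain letters. Hence no distribution on $D$ is confusable with $x^{*}$.

Apply the Alternative to $x^{*}$ and $D$, obtaining $D'$ and $h$, and let $T=\cl(D')\subseteq S$. If $x^{*}\in T$, then $T=S$, and Lemma~\ref{lemma:laws}.3 makes $x^{*}$ confusable with a distribution with support $D'$. Thus
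$$x^{*}\notin T,\qquad h(x^{*})=0,\qquad h\geq0\text{ on }D,\qquad h\geq1\text{ on }D\setminus T.$$
In a block, let $e$ count the letters outside $S$, $d$ those outside $T$, and $v$ those in $S\setminus D$. Let $H$ be the sum of $h$ over the letters in $S$. At least $d-e-v$ letters lie in $D\setminus T$, so
\begin{equation}\label{eq:count}
(B+1)v\geq d-e-H.
\end{equation}
Let $s^{S}_{a}$, $s^{T}_{a}$, and $s^{h}_{a}$ be the sums of $f_{a,S}$, $f_{a,T}$, and $a$'s estimator of $h$. With $\sigma=\sqrt{\ell}\log\ell$, typical readings satisfy
$$e-\sigma\leq s_{a}^{S}\leq Be+\sigma,\qquad d-\sigma\leq s_{a}^{T}\leq Bd+\sigma,\qquad|s_{a}^{h}-H|\leq Be+\sigma.$$
Put
$$z_{a}=\max\Big\{1,\ \frac{s_{a}^{S}}{\sigma},\ \frac{s_{a}^{h}}{\sigma},\ \frac{\ell}{2\max\{1,s_{a}^{T}\}}\Big\}\qquad\text{and}\qquad\rho_{a}=\log_{4B+3}z_{a}.$$
The honest block has $e=H=0$ and $d=\ell$, so $z_{a}=1$. If $z_{a}\leq\ell^{0.1}$ and $\ell$ is large, then
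$$e\leq2\sigma z_{a},\qquad H\leq(2B+2)\sigma z_{a},\qquad d\geq\ell/(4Bz_{a}).$$
It follows that $s_{b}^{S},s_{b}^{h}\leq(4B+3)\sigma z_{a}$ and $s_{b}^{T}\geq\ell/(8Bz_{a})$, whence $z_{b}\leq(4B+3)z_{a}$. By \eqref{eq:count}, $v=\Omega(\ell^{0.9})$. So $L=\log_{4B+3}\ell^{0.1}$ works.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:direct}.3]
\emph{The system.} Take a code of length $n$ from Lemma~\ref{lemma:decoding}, for $\F_{\po}$ or $\F_{\lo}$ respectively, at a rate slightly above $R$. Let $\ell=\lceil n^{0.01}\rceil$ and $J=\lceil\log n\rceil$, and let $3^{i}$ be the largest power of $3$ not exceeding $n^{0.9}$. Append a \emph{tail} of $J3^{i}$ blocks of length $\ell$, which the honest prover fills with $x^{*}$. The tail has length $n'=O(n^{0.91}\log n)=o(n)$. So, padding with ignored letters, we obtain rate $R$ at all large lengths.

Reviewer $a$'s \emph{total doubt} for the goal $m$ is the maximum of her doubts in
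\begin{itemize}
\item the pattern test for $\pat_{m}$ on the first $n$ positions, with $N=n^{0.55}$;
\item the pattern test for $S\cdots S$ on the tail, with $N=(n')^{0.55}\leq n^{0.51}$;
\item the block test on each block of the tail.
\end{itemize}
Let $L$ be the least of the ranges. It is $n^{\Omega(1)}$ or $\Omega(\log n)$, respectively.

Label the components of $G(S)$ by distinct residues modulo a power of two $Q\geq2$. In each block, $a$ adds up the labels of her outputs, counting $0$ for an output outside $G(S)$. Her \emph{block bit} says whether the sum modulo $Q$ is below $Q/2$. She feeds these bits to $J$ complete ternary trees of majority gates, each of height $i$. Reading the $J$ results as an integer $\xi_{a}<2^{J}$, she sets $\theta_{a}=L\xi_{a}2^{-J}$. Her verdict is $m$ if $\dec_{a}=m$ and her total doubt for $m$ is at most $\theta_{a}$, and $\bot$ otherwise.

\emph{The doubts.} Fix a message, and let $m$ be the index that Lemma~\ref{lemma:decoding} assigns to its first $n$ letters. Failures of that lemma or of typicality have total probability $n^{-\omega(1)}$, which we add to the error. Honest proofs have total doubt zero and are accepted.

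Let $\rho^{*}$ be the least total doubt for $m$ over all reviewers and all their typical readings. This number depends only on the message. If $\rho^{*}>L$, everybody rejects. Otherwise the tests guarantee that
\begin{itemize}
\item everybody decodes $m$, with total doubt in $[\rho^{*},\rho^{*}+1]$;
\item every block has at least $\sqrt{\ell}$ letters in $S\setminus D$;
\item at most $n^{0.51}$ blocks are \emph{spoilt}, that is, contain a letter outside $S$.
\end{itemize}
The last two statements concern only the message, so no conditioning is involved in what follows.

\emph{The bits.} An unspoilt block gives all reviewers the same bit. As a $\pm1$-valued function of the sum $s$, this bit changes sign under $s\mapsto s+Q/2$. It is therefore a linear combination of the characters of $\mathbb{Z}/Q$ of odd index. These characters are injective, so under each letter of $S\setminus D$ their means have modulus at most $1-c$, for a constant $c>0$. Hence the bit has bias $O((1-c)^{\sqrt{\ell}})$. The unspoilt bits are independent, so they can be coupled with independent fair bits up to an error $n^{-\omega(1)}$.

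\emph{The threshold.} Call the unspoilt leaves \emph{settled}, and call a gate settled if two of its children are settled and equal. Settled nodes have the same value for all reviewers. With fair bits, a settled node takes either value equally often, and disjoint subtrees are independent. So a gate with no unsettled child is settled, and a gate with exactly one is settled with probability $1/2$. Thus the probability that a gate is unsettled is at most half the expected number of its unsettled children. Some root is therefore unsettled with probability at most $n^{0.51}2^{-i}=O(n^{-0.05})$, since $\log_{3}2>0.63$.

Let $\theta$ be the threshold obtained by putting fresh fair bits at the spoilt leaves. It is uniform on $2^{J}$ equally spaced points of $[0,L)$, and all $\theta_{a}$ equal $\theta$ when all roots are settled. The verdicts can then differ only if $\theta\in[\rho^{*},\rho^{*}+1]$. The error is thus at most $1/L+2^{-J}+O(n^{-0.05})$.
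\end{proof}

\section{Related work}\label{section:related}
\subsection{Concepts}
Peer review as a law of proofs is from \cite{Kramer}. Communal systems are the consensus codes of \cite{SNP}, where the graph $G(\X)$ and the component $\Gamma_{\X}$ are also used; the latter goes back to G\'acs and K\"orner \cite{GK}. Graded acceptance is familiar from Byzantine agreement \cite{FM,FLL} and from unconditionally secure signatures, which can be passed on only a limited number of times \cite{CR}. Narayanan et al.\ \cite{NPSW} characterise when three parties can obtain such signatures and broadcast from correlated sources and pairwise links. Theirs is a different, interactive model.

\subsection{Techniques}
From \cite{SNP} we take the shape of the code in Lemma~\ref{lemma:decoding}, the position-by-position converse above $C_{\ex}$, its combination with Witsenhausen's theorem \cite{Witsenhausen}, and the insight that a hidden coin can help. Lemma~\ref{lemma:variance} below is Witsenhausen's tensorisation argument for $k$ parties. Cutting a scale of grades at a random point is the device of \cite{VL,FLL}. Summing modulo a constant to extract randomness from partly fixed symbols is as in \cite{KZ}. The resilience of iterated majority is due to Ben-Or and Linial \cite{BL}. The sequence $\F_{r}$ resembles facial reduction in convex optimisation \cite{BW}.

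What we add are the thresholds $C_{r}$, $C_{\po}$, and $C_{\lo}$ with their matching tests and attacks, and the exact criterion for when a coin can be extracted from a message that the adversary writes.

\section{Conclusion}
\subsection{Assessment}
For one-way finite memoryless channels, the problem of conveying a meaning that binds a whole community has a single-letter solution. What the reviewers can estimate determines how often a proof can be reviewed. Whether they can reach a common verdict at rates above $C_{\ex}$ depends, in addition, on noise that they share and the prover cannot control.

\subsection{Future work}
We have not treated the threshold rates themselves, the exponent of the error in the polynomial regime, or the exponent of the depth for channels with zero entries. Nor do our results cover provers who see the readings while composing the message, or reviewers who talk to each other and may lie.

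\begin{thebibliography}{99}
\bibitem{BL} M.~Ben-Or and N.~Linial. Collective coin flipping. In \emph{Randomness and Computation}, Advances in Computing Research 5, 1989.
\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Facial reduction for a cone-convex programming problem. \emph{J. Austral. Math. Soc. Ser. A} 30, 1981.
\bibitem{CR} D.~Chaum and S.~Roijakkers. Unconditionally-secure digital signatures. In \emph{CRYPTO}, 1990.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Second edition, Cambridge University Press, 2011.
\bibitem{FM} P.~Feldman and S.~Micali. An optimal probabilistic protocol for synchronous Byzantine agreement. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{FLL} M.~Fitzi, C.-D. Liu-Zhang, and J.~Loss. A new way to achieve round-efficient Byzantine agreement. In \emph{PODC}, 2021.
\bibitem{GK} P.~G\'acs and J.~K\"orner. Common information is far less than mutual information. \emph{Problems of Control and Information Theory} 2, 1973.
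\bibitem{KZ} J.~Kamp and D.~Zuckerman. Deterministic extractors for bit-fixing sources and exposure-resilient cryptography. \emph{SIAM J. Comput.} 36, 2007.
\bibitem{Kramer} S.~Kramer. A logic of interactive proofs (formal theory of knowledge transfer). arXiv:1201.3667, 2012.
\bibitem{NPSW} V.~Narayanan, V.~M. Prabhakaran, N.~Sangwan, and S.~Watanabe. Complete characterization of broadcast and pseudo-signatures from correlations. In \emph{EUROCRYPT}, 2023.
\bibitem{SNP} N.~Sangwan, V.~Narayanan, and V.~M. Prabhakaran. Consensus capacity of noisy broadcast channels. arXiv:2205.06073, 2022.
\bibitem{Shannon} C.~E. Shannon. A mathematical theory of communication. \emph{Bell System Tech. J.} 27, 1948.
\bibitem{VL} G.~Varghese and N.~A. Lynch. A tradeoff between safety and liveness for randomized coordinated attack. \emph{Inform. and Comput.} 128, 1996.
\bibitem{Witsenhausen} H.~S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28, 1975.
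\end{thebibliography}

\appendix
\section{Converse proofs}\label{appendix:converses}
\subsection{Common ingredients}
For a communal system, let $\psi_{a}^{m}$ be the indicator of $g_{a}=m$, and let $\eta=\eps$. For a graded one, let $\psi_{a}^{m}$ be the fraction of the $j\in\{0,\ldots,L-1\}$ with $Y_{a}\in A_{a}^{m,j}$, and let $\eta=3/L$. In the graded case, peer review gives $|\psi_{a}^{m}-\psi_{b}^{m}|\leq1/L$ except with probability $2L^{-2}$, so
\begin{equation}\label{eq:square}
\Ex_{M}(\psi_{a}^{m}-\psi_{b}^{m})^{2}\leq3L^{-2}.
\end{equation}
In both cases the $\psi_{a}^{m}$ take values in $[0,1]$, have disjoint supports for different $m$, and satisfy
\begin{equation}\label{eq:soft}
\Ex_{M_{m}}\psi_{a}^{m}\geq1-\eta,\qquad\Ex_{M}|\psi_{a}^{m}-\psi_{b}^{m}|\leq\eta.
\end{equation}
By averaging, the bounds for arbitrary $M$ hold for random messages too.

A \emph{substitution} $q=(q_{x})_{x\in\X}$ replaces each occurrence of each letter $x$ by an independent draw from $q_{x}$. Let $F_{m}(q)$ be the mean of $\psi_{1}^{m}$ when $q$ is applied to $M_{m}$. For the identity, $F_{m}\geq1-\eta$. Further:
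\begin{description}
\item[(S1)] Replacing one $q_{x}$ by an adjacent distribution changes $F_{m}$ by at most $2\eta$. Indeed the law of some reviewer's reading is unchanged, and \eqref{eq:soft} applies before and after.
\item[(S2)] Moving each $q_{x}$ by at most $\delta$ changes $F_{m}$ by at most $n\delta$.
\end{description}

\begin{lemma}[Loss of meaning]\label{lemma:fano}
Let $R>C(\F)$, and let $(\lambda_{x})_{x\in\X}$ be distributions on the atoms of $\F$. There is $\beta>0$ such that for large $n$, every system of rate $R$ with $\eta\leq\beta$ has a filling $V$ with the following property: if $\|q_{x}-\lambda_{x}V\|\leq\beta$ for all $x$, then $F_{m}(q)<1-\beta$ for some $m$.
\end{lemma}
\begin{proof}
Let $X$ be the letter at a uniform position of $M_{m}$ for uniform $m$, and draw $U$ from $\lambda_{X}$. For this law of $U$, choose $a$ and $V$ with $I(U;Y)\leq C(\F)$. Suppose that all $F_{m}(q)\geq1-\beta$. By \eqref{eq:soft} and the disjointness of supports, $a$ then recovers $m$ after the substitution with probability at least $1-2\beta$. Fano's inequality, memorylessness, and concavity give
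$$(1-2\beta)nR\leq1+nI(X;Y'),$$
where $Y'$ results from passing $X$ through $q$ and $W_{a}$. When $q_{x}=\lambda_{x}V$ for all $x$, data processing gives $I(X;Y')\leq I(U;Y)\leq C(\F)$. By uniform continuity, this bound holds in general up to a term that vanishes with $\beta$. For small $\beta$ and large $n$, this contradicts $R>C(\F)$.
\end{proof}

\begin{lemma}[No common randomness]\label{lemma:variance}
Let $\mathcal{P}$ be a finite set of distributions on $\X$ whose supports have connected graphs, or let all $W(y|x)$ be positive and $\mathcal{P}$ be the set of all distributions. There is a constant $B'$ such that, for any number of independent letters with laws in $\mathcal{P}$, all real functions $\psi_{a}$ of the respective readings satisfy
$$\mathrm{Var}\,\psi_{a}\leq B'\max_{b}\Ex(\psi_{a}-\psi_{b})^{2}.$$
\end{lemma}
\begin{proof}
Let $\Pi_{b}$ be conditional expectation given $b$'s reading, an orthogonal projection in $L^{2}$, and let $\Pi=\Pi_{1}\cdots\Pi_{k}$. It preserves constants and means. Consider a single position. If $\|\Pi f\|_{2}=\|f\|_{2}$, then $f$ is fixed by all $\Pi_{b}$, hence constant by connectedness. So $\Pi$ has norm at most some $\vartheta<1$ on functions of mean zero. We can take $\vartheta$ uniform over $\mathcal{P}$, by finiteness, or by continuity and compactness.

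For several positions, $\Pi$ is the tensor product of the single-position operators. So it again has norm at most $\vartheta$ on functions of mean zero. By telescoping,
$$(1-\vartheta)\|\psi_{a}-\Ex\psi_{a}\|_{2}\leq\|\psi_{a}-\Pi\psi_{a}\|_{2}\leq\sum_{b}\|\psi_{a}-\Pi_{b}\psi_{a}\|_{2}\leq\sum_{b}\|\psi_{a}-\psi_{b}\|_{2}.$$
Take $B'=k^{2}/(1-\vartheta)^{2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}.1}\label{appendix:one}
In each case, take $\lambda_{x}$ from Lemma~\ref{lemma:laws}.4 and $\beta,V$ from Lemma~\ref{lemma:fano}. We may assume that $\eta\leq\beta$. All constants below are independent of $V$.

\emph{Case $R>C_{\lo}$.} By Lemma~\ref{lemma:laws}.3, each $x$ is joined to $p_{x}$ by a fixed chain. By Exchange, a further chain of bounded length leads to within $\beta$ of $\lambda_{x}V$. By (S1), the resulting substitution has $F_{m}\geq1-O(\eta)$ for all $m$. So $\eta=\Omega(1)$.

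\emph{Case $R>C_{\po}$.} Let $j=\lceil2\log n\rceil$. First move $x$ to $2^{-j}p_{x}+(1-2^{-j})x$, by (S2). By Exchange, chains of length $O(j)$ lead from there to $p_{x}$, and on to $2^{-j}p_{x}+(1-2^{-j})\lambda_{x}V$. Using (S2) once more, we obtain for all $m$ and every filling
\begin{equation}\label{eq:poly}
F_{m}((\lambda_{x}V)_{x})\geq1-O(\eta\log n)-O(1/n).
\end{equation}
So $\eta=\Omega(1/\log n)$.

\emph{Case $R>C_{\ex}$.} Let $w$ be the least positive entry of $W$. Fix $m$, and fix independent random letters at all positions but $t$. Let $\alpha(a,y)$ be the mean of $\psi_{a}^{m}$ when $a$'s output at $t$ is set to $y$. Given an edge of $G(\X)$, put at $t$ a letter under which its two ends occur together. Then \eqref{eq:soft} shows that $\alpha$ changes by at most $\eta/w$ along the edge. So $\alpha$ varies by $O(\eta)$ on each component. Since $x$ and $\lambda_{x}V$ give the component the same law, replacing one by the other at $t$ changes the mean of $\psi_{1}^{m}$ by $O(\eta)$. Doing so at all positions in turn gives $F_{m}((\lambda_{x}V)_{x})\geq1-O(n\eta)$. So $\eta=\Omega(1/n)$.\qed

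\subsection{Proof of Proposition~\ref{prop:converse}.2}
We first find a finite set $\mathcal{P}$ of distributions whose supports have connected graphs, and a substitution $q$ in which each $q_{x}$ is a mixture of members of $\mathcal{P}$.
\begin{itemize}
\item Without a strong coin, let $\mathcal{P}$ consist of the uniform distributions $V_{u}$ on the atoms of $\F_{\po}$, and let $q_{x}=\lambda_{x}V$. Inequality \eqref{eq:poly} holds at any rate, so $F_{m}(q)\geq1-O(\eps\log n)-O(1/n)$.
\item Without a coin, each letter is confusable with a mixture of plain letters $z$. Each such $z$ is confusable with $p_{z}$, whose support is $\cl(z)$. Let $\mathcal{P}$ consist of these $p_{z}$. By (S1), we obtain $q$ with $F_{m}(q)\geq1-O(\eps)$.
\end{itemize}
Under each member of $\mathcal{P}$, the outputs lie in a single component of $G(\X)$, which we call its \emph{colour}. In both cases $q_{x}$ and $x$ give $\Gamma_{\X}$ the same law, so all $\kappa$ colours occur. Choosing a letter from a member of each colour gives $\kappa$ letters that all reviewers can tell apart by $\Gamma_{\X}$. Taking the word of components as the verdict yields $\kappa^{n}$ goals with error zero.

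Now let $\eps$ be below a small constant, divided by $\log n$ in the first case, and let $n$ be large. Then all $F_{m}(q)>1/4$. By averaging, each $m$ has a word in $\mathcal{P}^{n}$ under which $\Pr(g_{1}=m)>1/4$.

Fix $m$ and members of $\mathcal{P}$ at all positions but $t$, and define $\alpha$ as in Appendix~\ref{appendix:one}. Set the outputs at $t$ to any tuple $y$ that is possible under some letter. Then the indicators of the events $g_{a}=m$ differ pairwise with probability at most $\eps/w$. By Lemma~\ref{lemma:variance}, $\alpha(a,y_{a})(1-\alpha(a,y_{a}))\leq B'\eps/w$. So for small $\eps$, each value of $\alpha$ is at most $1/4$ or at least $3/4$. As $\alpha$ changes by at most $\eps/w$ along edges, all vertices of a component fall on the same side.

Hence under every word in $\mathcal{P}^{n}$, the probability $\Pr(g_{1}=m)$ is at most $1/4$ or at least $3/4$. The side does not change when one entry is replaced by another of the same colour, so it depends only on the word of colours. Each goal has a word of colours on the upper side, and no two goals can share one. Thus $K\leq\kappa^{n}$.\qed

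\subsection{Proof of Proposition~\ref{prop:converse}.3}
We first sharpen (S2). By \eqref{eq:square} and Lemma~\ref{lemma:variance}, $\mathrm{Var}\,\psi_{1}^{m}=O(L^{-2})$ under every substitution. Let $\|q_{x}-q'_{x}\|\leq\delta$ for all $x$. Along the segment from $q$ to $q'$, the derivative of $F_{m}$ is the covariance of $\psi_{1}^{m}$ with the logarithmic derivative of the probability of $Y_{1}$. The latter is a sum of $n$ independent terms of mean zero, each $O(\delta)$ because $W$ is positive. By Cauchy--Schwarz,
$$|F_{m}(q)-F_{m}(q')|=O(\sqrt{n}\,\delta/L).$$
Accordingly, let a step to an adjacent distribution \emph{cost} $1$, and an arbitrary move by $\delta$ cost $\sqrt{n}\,\delta$. Moves of total cost $c$ change $F_{m}$ by $O(c/L)$, and they cost no more when run inside a mixture. Put $\Lambda=n^{1/(2r+2)}$. By Lemma~\ref{lemma:fano}, the following claim implies $L=O(\Lambda)$.

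\begin{quote}
\emph{Claim.} For each letter $x$ there is a distribution $\lambda_{x}$ on the atoms of $\F_{r}$ such that, uniformly in $V$, $x$ can be moved to within $o(1)$ of $\lambda_{x}V$ at cost $O(\Lambda)$.
\end{quote}

For $r=0$, a single move suffices. Let $r\geq1$. Put $S_{0}=\X$ and $S_{j+1}=S_{j}[x]$, writing $S_{j}(x)$ when the letter matters. By induction and restriction of witnesses, $S_{j}$ is the least member of $\F_{j}$ containing $x$. Let $p_{0}$ be uniform on $\X$. By the Alternative, let $p_{j+1}$ have support $S_{j+1}$ and agree with $x$ on $E(S_{j})$. Put $\delta_{j}=\Lambda^{j+1}/\sqrt{n}$, so that $\delta_{r-1}=1/\Lambda$.

Starting from the point mass at $x$, move the portion $\delta_{0}x$ to $\delta_{0}p_{0}$, at cost $O(\Lambda)$. For $j=1,\ldots,r-1$ in turn, exchange a further portion $\delta_{j}x$ for $\delta_{j}p_{j}$. Since $\delta_{j-1}p_{j-1}$ is present, this costs $O(\delta_{j}/\delta_{j-1})=O(\Lambda)$. Finally, since $\delta_{r-1}p_{r-1}$ is present, we can exchange the remaining $(1-o(1))x$ for $(1-o(1))p$ at cost $O(\Lambda)$. Here $p$ may be any distribution on $S_{r-1}$ that agrees with $x$ on $E(S_{r-1})$. We choose $p$ by induction on $|S_{r}(x)|$.
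\begin{itemize}
\item Suppose that all functions in $E(S_{r-1})$ are constant on $S_{r}$. Then every $x'\in S_{r}$ agrees with $x$ on $E(S_{j})$ for all $j<r$, so $S_{r}(x')=S_{r}$. Thus $S_{r}$ is an atom, and we take $p=V_{S_{r}}$.
\item Otherwise, consider the polytope spanned by the evaluation functionals of the letters of $S_{r-1}$ on $E(S_{r-1})$. Let $p$ express the functional of $x$ as a mixture of vertices. Each $x'$ in the support of $p$ lies in $S_{r}$. As a vertex is exposed by an affine function, the letters with the same functional as $x'$ form a member $T$ of $\F_{r}$. So $S_{r}(x')\subseteq T\cap S_{r}\subsetneq S_{r}$, and the induction hypothesis applies to each $x'$ inside the mixture.\qed
\end{itemize}

\section{Proof of Lemma~\ref{lemma:laws}}\label{appendix:laws}
\begin{enumerate}
\item The distributions in question form a convex set, so if there are any, one has support $D'$. If no $h$ as stated existed, Farkas' lemma would give a measure $\mu\geq0$ on $D$ that annihilates $\{h\in E(S)\mid h(x)=0\}$ and has $\mu(D\setminus D')>0$. Normalised, $\mu$ agrees with $x$ on $E(S)$, as we see by applying it to $h-h(x)$. This contradicts the definition of $D'$.

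For $D=S$, the function just obtained has $Z(h)\subseteq D'$. Conversely, every $0\leq h\in E(S)$ with $h(x)=0$ has mean zero under the distributions in question, so it vanishes on $D'$.

\item The annihilator of $\bigcap_{a}E_{a}(S)$ is the sum of the annihilators of the $E_{a}(S)$. So $q-p=\sum_{a}\nu_{a}$ with signed measures $\nu_{a}$ on $S$ such that $\nu_{a}W_{a}=0$; in particular they have mass zero. Choosing them linearly in $q-p$, we have $\sum_{a}\|\nu_{a}\|\leq c$ for a constant $c>0$ depending only on $W$. Proceed in $N=\lceil c\mu/\delta\rceil$ rounds, each of which adds $\mu\nu_{1}/N,\ldots,\mu\nu_{k}/N$ in turn. Between rounds, we are at $z$ plus $\mu$ times a mixture of $p$ and $q$. Within a round, no coordinate moves by more than $\delta$. So all intermediate points are distributions.

For the second statement, pass from $j$ to $j+1$ with $\mu=2^{-j-1}$ and $z=2^{-j-1}p+(1-2^{-j})q$.

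\item Let $pW_{a}=qW_{a}$, and let $p$ be supported in a closed set $S$ with witness $h_{a}$. Then $h_{a}$ has mean zero under $q$, so $q$ is supported in $S$ too, and $p,q$ agree on $E(S)$. This proves necessity.

For sufficiency, note that the distributions confusable with $p$ form a convex set. Let $p'$ be one with the largest support $S'$. If $S'$ had no witness for some $a$, Farkas' lemma would give $\nu$ with $\nu W_{a}=0$ that is non-negative and not identically zero outside $S'$. For small $t>0$, the distribution $p'+t\nu$ would be adjacent to $p'$ and have a larger support. So $S'$ is closed, and by necessity $S'=S$. Likewise $q$ is confusable with some $q'$ with support $S$. Now $p'$ and $q'$ agree on $E(S)$, so by Exchange both are confusable with $(p'+q')/2$.

\item Both families contain $Z(h)$ whenever they contain $S$ and $0\leq h\in E(S)$. So $S[x]=S$ by minimality, which gives $p_{x}$. For $h\in E(u)$ with $u$ an atom, $Z(h-\min h)$ is a non-empty member inside $u$, so $h$ is constant. For $h\in E(S)$, the member $Z(h-\min h)$ contains an atom. So no $h\in E(S)$ is smaller at $x$ than on all atoms inside $S$. By the separation theorem, evaluation at $x$ is a convex combination $\lambda_{x}$ of the evaluations at these atoms.

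The same argument applies to $\F_{\ex}$ with $E^{0}$ in place of $E(S)$. To see that $h\in E^{0}$ is constant on an atom $u=Z(h_{0})$, consider $h-\min_{u}h+ch_{0}$ with $c$ large.

\item By (4), $\Gamma_{S}$ has the same law under all letters of $S$. Each component has positive probability under some letter, hence under all. So $\Gamma_{S}$ is never deterministic. As $S$ is closed, a plain letter of $S$ would make $\Gamma_{S}$ deterministic, so there is none. By (3), the letters of $S$ are confusable only with distributions on $S$. Hence $W$ has a coin.\qed
\end{enumerate}

\end{document}
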